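# Heuristic-Driven "Treasure Hunt": The Price of a Linear Performance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an agent that has a heuristic-driven strategy for finding a goal in an unknown bi-directed graph. The VECA framework of Smirnov, Koenig and Veloso restrains such a strategy so that its cost is linear in the weight of the graph. In their experiments the restraint costs little. We ask how small the *slowdown* relative to the unrestrained strategy can be made on every instance.

Suppose that traversing an edge identifies its opposite edge, and that edge lengths are visible in advance. For deterministic algorithms there is then a sharp threshold at $3/2$ weights of the graph. No guarantee at or below it allows a bounded slowdown, even relative to Agent-Centered A\* with consistent heuristics on trees. For a guarantee of $3/2+\varepsilon$ weights, the best slowdown achievable for all strategies is $4/\varepsilon^2\pm O(1/\varepsilon)$ as $\varepsilon\to0$. For randomized algorithms and expected costs, the threshold is $1/2$ and the best slowdown is $\exp(\Theta(1/\varepsilon))$.

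Both assumptions are necessary. Without either one, and with arbitrary heuristic values, every deterministic algorithm with bounded slowdown relative to Agent-Centered A\* has at least quadratic worst-case cost.

## 1 Introduction

In this paper we study (1) which linear guarantees can be imposed on a heuristic-driven search without destroying its good runs, and (2) how much those runs must suffer. Both questions concern the following task:

> An agent is given a search strategy $A$ and is placed in an unknown graph. It must reach a goal after traveling at most $R$ times the weight of the graph, and also at most $C$ times as far as $A$ would travel. For which $R$ and $C$ is this possible?

The task is suggested by the Variable Edge Cost Algorithm (VECA) of Smirnov, Koenig and Veloso [14]. They prove the first requirement for VECA, and support an average-case form of the second with experiments in mazes. A user who trusts the heuristic would like a proof of the second requirement as well. A robot whose strategy would find an office within a minute should not be sent through a whole building by its own safety mechanism.

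## 2 Problem Descriptions

We follow the setting of [14]. The graph is finite, connected and bi-directed: every edge has an opposite edge, its *twin*, of the same positive length. We write $weight$ for the sum of the lengths of all directed edges, and $m=weight/2$. When counting the edges of a tree, we count a pair of twins once.

The agent starts at a non-goal vertex and does not know the size of the graph. It recognizes goals and previously visited vertices on arrival. At each vertex it sees the outgoing edges and their heuristic values $h(e)\ge 0$. These values are *consistent* if $h(e)\le length(e)+h(e')$ whenever $e'$ leaves the head of $e$, and $h(e)\le length(e)$ whenever $e$ enters a goal.

Except in Section 6.2, we make two assumptions.

- **(Twins)** Traversing an edge identifies its twin, and both then count as explored.
- **(Lengths)** The length of an edge is visible before the edge is traversed.

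The first is the assumption of Basic-VECA. The second holds automatically in unit-length domains.

> **Guarantee.** Algorithm $B$ has guarantee $R$ if $cost_B\le R\times weight+\beta$ on all instances, for some constant $\beta$.
>
> **Slowdown.** Algorithm $B$ has slowdown $C$ relative to $A$ if $cost_B\le C\times cost_A+\beta$ on all instances, for some constant $\beta$.

For a deterministic strategy $A$, take the infimum of the slowdowns of all deterministic algorithms with guarantee $R$. Let $C^*(R)$ be the supremum of this quantity over $A$. Define $C^*_{\rm rand}(R)$ in the same way, allowing $B$ to be randomized and using its expected cost on each fixed instance.

Our upper bounds have $\beta=0$ and use $A$ as a black box. Our lower bounds allow any $\beta$, and allow $B$ to be designed with full knowledge of $A$.

## 3 Previous Approaches

Earlier work falls into two groups: guarantees in terms of the graph, and guarantees in terms of advice or of another algorithm.

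### 3.1 Guarantees in Terms of the Weight

Depth-first search has guarantee 1 under (Twins). Without that assumption, the Eulerian algorithm analyzed by Deng and Papadimitriou [9] has guarantee 2. Gal and Anderson [12] showed that a randomized version of Tarry's algorithm finds a goal in any undirected maze at expected cost at most $m$. It therefore has guarantee $1/2$.

Agent-Centered A\* (AC-A\*) repeatedly explores an unexplored edge $e$ that minimizes the known distance to its tail plus $h(e)$. It has no linear guarantee. Basic-VECA with even parameter $k$ equips it, or another strategy, with guarantee $k/2+1$. VECA achieves $k/2+2$ without (Twins) [14].

However, Basic-VECA (with its step 3) has unbounded slowdown for every even $k\ge2$. Join the start $s$ to a vertex $w$. Attach $k/2$ leaves and a long path to $s$, and $k/2+1$ leaves to $w$, all with unit lengths. Choose $h$ so that AC-A\* visits the leaves of $w$ and $s$ alternately and ranks the path last. Let the last leaf of $w$ be the goal. Then AC-A\* pays $O(k)$. Basic-VECA penalizes the pair $\{s,w\}$ at its $k$th traversal, and so explores the entire path before the goal. The case $k=0$ is covered by Theorem 2 below.

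### 3.2 Guarantees in Terms of Advice

Banerjee et al. [5] and DePavia et al. [10] bound the cost of graph search in terms of the error of the heuristic values. Combining online algorithms at a constant-factor loss is a classical technique [2], used recently for collective tree exploration [8]. Angelopoulos and Voss [1] trade the competitive ratio of a search against the territory that it clears in a known environment.

The closest work is that of Eberle et al. [11] on touring all vertices of an unknown $n$-vertex graph. For $\lambda>0$ they obtain slowdown $3+4\lambda$ together with competitive ratio $(1+\frac1{2\lambda})(\lceil\log n\rceil+1)$. A constant competitive ratio for that touring problem has since been announced [4]. To our knowledge, earlier work determines neither the guarantees at which bounded slowdown is possible in "treasure hunt" nor the optimal slowdown near the threshold.

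We borrow three tools. A depth-first trail that can grow and shrink at both ends appears in Cosson's algorithm for two agents [7]; we let one agent serve both ends. Lemma 2 is a standard kind of argument from search on a line [3, 6]. Randomly shifted geometric budgets come from [6, 13].

### 3.3 Our Results

Under (Twins) and (Lengths), Theorems 1–3 show that $C^*(R)=\infty$ for $R\le 3/2$, and that

$$\frac4{\varepsilon^2}-\frac{16}{\varepsilon}\ \le\ C^*\!\left(\tfrac32+\varepsilon\right)\ \le\ \frac4{\varepsilon^2}+\frac{10}{\varepsilon}+15\qquad(0<\varepsilon<\tfrac18).$$

They also give $C^*(\frac32+\varepsilon)=1+\Theta(\varepsilon^{-1}+\varepsilon^{-2})$ for all $\varepsilon>0$. The threshold and the order $1/\varepsilon^2$ already hold for AC-A\* with consistent heuristics.

These bounds show how far Basic-VECA can be improved under the two assumptions. Its guarantee for $k=0$ rules out any bounded slowdown. Its guarantee for every even $k\ge 2$ can be kept with slowdown $1+O(1/k)$, and this order is optimal.

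Theorem 4 treats randomized algorithms. Theorem 5 shows that neither assumption can be removed for deterministic algorithms.

## 4 The Two-Ended Algorithm

If depth-first search is interrupted in order to consult $A$, the agent may have to climb its whole stack and then descend it again. We save the descent by resuming the search at the other end of the stack.

Scale the lengths so that the shortest edge at the start has length 1. Then $cost_A\ge1$ and $m\ge1$. Let $g=1+1/\varepsilon$.

> **Two-Ended Algorithm.** Maintain a trail $P$, a set of marked twin pairs of total length $\mu$, and a counter $i$. Initially $P$ is the start vertex, nothing is marked, and $i=0$. The agent is at one end $v$ of $P$. Repeat the following until a goal is reached.
>
> 1. **Pop.** If $v$ has no unmarked edge, walk back along the end edge of $P$ and delete that edge from $P$.
> 2. **Push.** Otherwise choose an unmarked edge $e$ at $v$. If $\mu+length(e)\le g^i$, traverse $e$, mark it, and append it to $P$.
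> 3. **Switch.** If $\mu+length(e)>g^i$, walk along $P$ to its other end, making the detour below on the way. Then increase $i$ by one.
>
> **Detour.** Let $Q$ be the longest initial part of $A$'s walk from the start that has length at most $g^{i-1}/2$. If $Q$ contains an unmarked edge, let $x$ be the tail of the first one. On first being at $x$ during the switch, follow the rest of $Q$ and retrace it back to $x$. Mark nothing.

A vertex is removed from $P$ only when all of its edges are marked. Hence *every vertex that has been on $P$ and has an unmarked edge is still on $P$*.

This invariant makes the algorithm well defined. If a pop were required when $P$ has no edges, the whole graph would be marked and a goal would already have been reached. The vertex $x$ is reached from the start along marked edges, so it has been on $P$, and therefore still is. The agent can find $x$ without moving, by simulating $A$ on the marked edges.

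**Theorem 1** *Assume (Twins) and (Lengths), and let $A$ be any deterministic strategy.*

*(a) For $0<\varepsilon\le1$, the Two-Ended Algorithm has guarantee $3/2+\varepsilon$ and slowdown $4/\varepsilon^2+10/\varepsilon+15$.*

*(b) For $R>3$, there is a deterministic algorithm with guarantee $R$ and slowdown $1+4/(R-3)$.*

**Proof:** (a) Every pair is pushed at most once and popped at most once, at total cost at most $2m$. Switch $i$ costs at most $g^i+g^{i-1}$. Thus switches $0,\dots,i$ together cost at most

$$g^i\,\frac{g+1}{g-1}=(1+2\varepsilon)g^i .$$

Switch $i$ happens only if $g^i<m$. The total cost is therefore at most $(3+2\varepsilon)m$, which is the claimed guarantee.

Suppose that $a=cost_A$ is finite, and let $j$ be least with $g^{j-1}/2\ge a$. Then $g^j<2g^2a$. If switch $j$ happens, $Q$ is the whole walk of $A$, and the detour reaches a goal. At all times, the cost of the pushes and pops plus the length of $P$ equals $2\mu$. Consequently the total cost is at most

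$$2g^j+(1+2\varepsilon)g^{j-1}+a\ \le\ \bigl(4g^2+2g(1+2\varepsilon)+1\bigr)a=\Bigl(\frac4{\varepsilon^2}+\frac{10}{\varepsilon}+11+4\varepsilon\Bigr)a .$$

(b) Ordinary doubling suffices here. Let $\lambda=R-3$. In stage $i=0,1,\dots$, continue $A$'s walk as long as its total length stays at most $\lambda2^i$. Then run a fresh depth-first search, consisting of pushes and pops only, from the current vertex. When its marked length would exceed $2^i$, pop the whole trail. This search costs at most $2\min(2^i,m)$.

Search $i$ starts only if $\lambda2^i<a$, so all searches together cost at most $4a/\lambda$. The first $j$ with $2^j\ge m$ satisfies $2^j<2m$, and a goal is found by the end of stage $j$. The total cost is thus also at most $\lambda2^j+2\cdot2^j+2m\le(2\lambda+6)m=R\times weight$. ■

## 5 Lower Bounds

We run a deterministic algorithm $B$ on an infinite unit-length tree $T$ that has no leaves and no goal. At any time, the adversary may cut off the unseen part of $T$ and place a goal.

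Two threats constrain $B$. The goal may be where $A$ looks next, so $B$ must keep returning to $A$'s walk. The tree may also end just beyond the part already seen, so $B$ must always be able to afford a visit to every abandoned branch. The first lemma quantifies the second threat.

**Lemma 1** *Let $B$ have guarantee $R$. Suppose that after $t\ge 1$ steps it has visited a subtree $K$ of $T$ with $\mu$ edges, and that $f$ edges leave $K$. Let $\rho$ be the greatest distance from the agent to a vertex of $K$. Then, for every integer $H\ge0$,*

$$t+2\mu-\rho\le 2R(\mu+f+H)+\beta .$$

*The guarantee is needed only on finite subtrees of $T$ whose goal is a leaf at distance $H+1$ from $K$.*

**Proof:** Cut $T$ so that the $f$ edges end in leaves, and let $B$ continue. It must visit all these leaves, since otherwise the goal could be hidden at or behind one that it misses. Behind the leaf visited last, restore a path of $H$ edges of $T$ and put the goal at its end. This does not change $B$'s walk before it gets there.

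Every leaf of $K$ is incident to one of the $f$ edges. So the walk after time $t$ covers $K$. It uses every edge of $K$ at least twice, except for those on one path starting at the agent's position at time $t$. Its length is thus at least $2\mu-\rho$. The instance has weight $2(\mu+f+H)$. ■

For $R$ close to $3/2$, the lemma forces $B$ to make excursions of rapidly growing depth. Their depths will satisfy a recurrence of the following form.

**Lemma 2** *Let $\alpha,\gamma>0$ and $\gamma^2<4\alpha$. A positive nondecreasing sequence satisfying $x_{j-1}+\alpha x_{j+1}\le\gamma x_j$ at every interior index has length bounded in terms of $\alpha$ and $\gamma$.*

**Proof:** Let $y_j=x_j/x_{j-1}\ge1$. At an interior index, $y_{j+1}\le\gamma/\alpha$. The arithmetic–geometric mean inequality gives $4\alpha x_{j-1}x_{j+1}\le\gamma^2x_j^2$, that is, $y_{j+1}\le(\gamma^2/4\alpha)y_j$. The ratios decrease geometrically, so they remain at least 1 for only a bounded number of steps. ■

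### 5.1 The Threshold for Agent-Centered A\*

Let $T$ consist of $N$ infinite legs joined at the start, which we call the root. Assign heuristic values as follows.

- The edge from the root into leg $i$ has $h=i/(N+1)$.
- Both edges leaving a vertex of depth $j\ge1$ have $h=\max(0,\min(j,\,2N+1-j))$.
- As an exception, the outward edge at depth $N$ has value $N+1$ instead of $N$. We call this increase a *decoy*.

These values are consistent on every finite subtree whose goal is a leaf of depth at least $2N+1$. They remain so if decoys are removed.

At depth $j$, moving to a fresh leg has an AC-A\* value strictly between $j$ and $j+1$, and returning to an earlier leg is worse. Continuing outward has value at most $j$, except at a decoy, where it has value $j+1$. Thus AC-A\* tries the legs in order and turns back at each decoy. If only leg $i$ lacks a decoy and the goal is in that leg at depth $2N+1$, then AC-A\* pays $2Ni+1$. No ties occur.

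**Theorem 2** *Assume (Twins), and consider only unit-length trees with consistent heuristics. For $0<\varepsilon<1/2$, every deterministic algorithm with guarantee $3/2+\varepsilon$ has slowdown at least $(1/\varepsilon-2)^2$ relative to AC-A\*. In particular, guarantee $3/2$ allows no finite slowdown.*

**Proof:** Let $B$ have slowdown $C$, and run it on $T$ with all decoys present. We let $N\to\infty$. Hidden constants depend on $C,\varepsilon,\beta$.

Call a leg *probed* once $B$ has visited its vertex of depth $N$. Suppose that $n<N$ legs are probed at time $t$. The first unprobed leg has index at most $n+1$. We can remove its decoy and put the goal in it without changing anything that $B$ has seen. Therefore

$$t\le 2CnN+O(N).\tag{1}$$

In particular, $B$ eventually probes all legs.

Divide the walk into excursions from the root. At a return to the root, let $S$ be the sum of the depths of all excursions so far, and let $M$ be the largest depth. Then $t\ge2S$, $\mu\le S$ and $\rho=M$. Lemma 1 with $f=N$ and $H=2N$ gives

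$$(1-2\varepsilon)S\le M+O(N).\tag{2}$$

Call an excursion a *record* if it is deeper than all earlier ones. Let $x_1<x_2<\cdots$ be the record depths, and put $x_0=0$. Suppose that $n\le N-2$ legs are probed just before record $j+1$, where $j\ge1$. At least $n-2$ of them were probed by excursions other than records $j-1$ and $j$. Hence $S\ge x_j+x_{j-1}+(n-2)N$, and (2) yields

$$x_{j-1}+nN\le\frac{2\varepsilon}{1-2\varepsilon}\,x_j+O(N).$$

Record $j+1$ probes at most one further leg. Applying (1) at its end gives $x_{j+1}\le CnN+O(N)$. Thus

$$x_{j-1}+\frac{x_{j+1}}C\le\frac{2\varepsilon}{1-2\varepsilon}\,x_j+O(N).\tag{3}$$

Consider the period between the first return with $\lceil\sqrt N\rceil$ probed legs and the first return with $N-2$ probed legs. By (1), (2) and $S\ge nN$, the value of $M$ grows from $\Theta(N^{3/2})$ to $\Theta(N^2)$ in this period. By (3), each record increases it by at most a constant factor. So the period contains $\Omega(\log N)$ records, and for them the error term in (3) is $o(x_j)$. Lemma 2 now requires $\bigl(2\varepsilon/(1-2\varepsilon)\bigr)^2\ge4/C$, which is the claim. ■

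### 5.2 The Optimal Constant

To gain the remaining factor of four, we use a strategy that leads $B$ back along territory it has already seen. Each step then costs $B$ twice in Lemma 1: it increases $t$ and decreases $\rho$.

> **Clue Follower.** Fix an encoding of finite routes by numbers in $(0,1]$. Read the route encoded by the heuristic values at the current vertex, follow it to its end, and repeat. If a clue is missing, invalid or already used, finish by depth-first search.

Values in $[0,1]$ are always consistent on unit-length graphs.

**Theorem 3** *Assume (Twins), and consider only unit-length trees of maximum degree three with heuristic values in $[0,1]$. For $\varepsilon>0$, every deterministic algorithm with guarantee $3/2+\varepsilon$ has slowdown $C\ge1+1/\varepsilon$ relative to the Clue Follower. If $\varepsilon<1/8$, then $C\ge4(1/\varepsilon-2)^2$.*

**Proof:** Fix $\theta>2\varepsilon$ and an integer $\ell$ with $(3+2\varepsilon)(1+1/\ell)<3+\theta$. Let $T$ be the infinite 3-regular tree with each edge subdivided into $\ell$ unit edges. The start $p_0$ is a vertex of degree three.

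A subtree that contains $p_0$ and has $\mu$ edges contains at most $1+\mu/\ell$ vertices of degree three. So at most $3+\mu/\ell$ edges leave it. Since balls in $T$ grow exponentially, every vertex is within distance $O(\log(\mu+2))$ of a vertex outside the subtree.

We let an integer $D$ tend to infinity. Hidden constants depend on $C,\beta,\varepsilon,\theta,\ell$.

*The adversary.* The clue at $p_0$ leads to a vertex $p_1$ at distance $2D$. For $1\le i\le D^2$, define the following.

- $t_i$ is the time at which $B$ first reaches $p_i$.
- $K_i$ is the subtree visited by then, and $\mu_i$ is its number of edges.
- $z_i$ is a vertex of $K_i$ farthest from $p_i$, and $\rho_i$ is its distance from $p_i$. We have $\rho_i\ge D$, because $K_i$ contains $p_0$ and $p_1$.
- $q_i$ is the vertex at distance $D$ from $p_i$ on the path to $z_i$.
- $p_{i+1}$ is a vertex outside $K_i$ nearest to $q_i$.

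When $B$ first arrives at $p_i$, it finds a clue giving the path to $p_{i+1}$. All other heuristic values are zero. Let $d_i$ be the distance from $p_i$ to $p_{i+1}$, and let $u_i=d_0+\dots+d_{i-1}$.

*The two constraints.* If $p_i$ is made the goal and $T$ is cut sufficiently far away, the Clue Follower pays at most $u_i$. Hence $B$ does reach $p_i$, and

$$t_i\le Cu_i+\beta.\tag{4}$$

If $u_i\le2iD$, then $\mu_i\le t_i=O(D^3)$, so $p_{i+1}$ is within distance $r=O(\log D)$ of $q_i$. By induction, for large $D$ we have $u_i\le 2iD$ and $|d_i-D|\le r$ for all $i\ge1$ under consideration. Since $\mu_i\ge2D$, Lemma 1 with $H=0$ gives, for large $D$,

$$t_i\le(1+\theta)\mu_i+\rho_i.\tag{5}$$

*The cost of one round.* Round $i$ lasts from $t_i$ to $t_{i+1}$. Write $\Delta$ for the change in a quantity during this round. Suppose that $B$ covers a subtree with $w_i$ edges in the round. Then $\Delta t\ge2w_i-d_i$. This subtree contains $\Delta\mu$ new edges. It also contains the first $d_i-1$ edges of the path from $p_i$ to $p_{i+1}$, which lie in $K_i$. Thus $w_i\ge\Delta\mu+d_i-1$, and

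$$\Delta t\ \ge\ w_i+\Delta\mu-1\ \ge\ d_i+2\Delta\mu-2.\tag{6}$$

Together with $t_1\ge2\mu_1-2D$, this gives

$$t_i\ge2\mu_i+u_i',\qquad\text{where } u_i'=u_i-4D-2i .$$

For large $D$, we have $u_i'\ge D$ when $i\ge6$, and $u_i'=(1-o(1))u_i$ when $i\ge D$. Comparing with (5) and using $\rho_i\le\mu_i$, we obtain for $i\ge6$

$$u_i'\le\theta\mu_i,\qquad \rho_i\ge(1-\theta)\mu_i,\qquad t_i\ge2\mu_i.\tag{7}$$

In particular $t_i\ge(1+2/\theta)u_i'$. By (4), $C\ge1+2/\theta$. Letting $\theta\downarrow2\varepsilon$ proves the first claim.

*A potential.* Now let $\varepsilon<1/8$ and $\theta\le1/4$, and consider $i\ge6$. By (7), $\mu_i\ge4D$, and hence $2\rho_i\ge\mu_i+2D$ and $\rho_i\ge3D$. Put

$$\Phi_i=t_i-\mu_i-\rho_i .$$

By (5) and (7), $0\le\Phi_i\le\theta\mu_i$. Call round $i$ a *record* if $z_{i+1}\notin K_i$.

Suppose first that round $i$ is not a record. We claim that every $y\in K_i$ is within distance $\rho_i-D$ of $q_i$. If the path from $q_i$ to $y$ starts toward $z_i$, then the path from $p_i$ to $y$ passes through $q_i$, and the claim follows. Otherwise the paths from $q_i$ to $y$ and to $z_i$ share no edge. The former then has length at most $\mu_i-(\rho_i-D)\le\rho_i-D$. Applying the claim to $z_{i+1}$ gives $\rho_{i+1}\le\rho_i-D+r$. By (6),

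$$\Delta\Phi\ge2d_i-2r-2.\tag{8}$$

If round $i$ is a record, $B$ visits both $z_{i+1}$ and $p_{i+1}$ during the round. Thus $w_i\ge\rho_{i+1}$, and (6) gives

$$\Delta\Phi\ge\rho_i-1\ge(1-\theta)\mu_i-1.\tag{9}$$

Since $\rho_i\ge3D$, inequality (8) holds for records too.

*The recurrence.* For $D\le i\le D^2$, (4) and (7) show that $\rho_i=\Theta(iD)$. Only a record can increase $\rho_i$. There is therefore a constant $\kappa$ such that every interval $[i,\kappa i]$ in this range contains a record. So there are $\Omega(\log D)$ records $i_1<i_2<\cdots$ in the range. Put $x_j=\mu_{i_j}$.

Sum $\Delta\Phi$ over rounds $6,\dots,i_j-1$, using (9) for round $i_{j-1}$ and (8) for all others. This yields

$$\theta x_j\ \ge\ \Phi_{i_j}\ \ge\ (2-o(1))\,u_{i_j}+(1-\theta)x_{j-1}.$$

Since $\rho$ does not increase between records, (7) and (4) also give

$$(1-\theta)x_{j+1}\ \le\ \rho_{i_{j+1}}\ \le\ \rho_{i_j+1}\ \le\ \tfrac12\,t_{i_j+1}\ \le\ \bigl(\tfrac C2+o(1)\bigr)u_{i_j}.$$

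Eliminating $u_{i_j}$, we get

$$x_{j-1}+\Bigl(\frac4C-o(1)\Bigr)x_{j+1}\le\frac{\theta}{1-\theta}\,x_j ,$$

with the error uniform in $j$. Lemma 2 forces $C\ge16(1/\theta-1)^2$. Letting $\theta\downarrow2\varepsilon$ completes the proof. ■

## 6 Extensions

### 6.1 Randomized Algorithms

The adversaries above end the graph just after $B$ has paid for an expensive return. Randomization hides the times of these returns. This lowers the threshold to the Gal–Anderson value $1/2$, but approaching that value is exponentially expensive.

**Theorem 4** *Assume (Twins) and (Lengths). For $0<\varepsilon\le1$,*

$$\tfrac1{80}\,2^{1/(8\varepsilon)}\ \le\ C^*_{\rm rand}\bigl(\tfrac12+\varepsilon\bigr)\ \le\ 9\exp(2/\varepsilon).$$

*The lower bound holds on unit-length paths. In particular, $C^*_{\rm rand}(1/2)=\infty$.*

**Proof:** *Upper bound.* Scale lengths as in Section 4. Let $g=\exp(2/\varepsilon)$, draw $U$ uniformly from $[0,1)$, and put $y_i=g^{i+U}$ for $i\ge0$. Independently run the algorithm of [12], whose cost $\tau$ satisfies $\mathbb E\tau\le m$.

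Interrupt it just before its length would exceed $y_i$. Retrace to the start, follow $A$ for length at most $y_i$, and return the same way. The interruption costs at most $4y_i$ and occurs only if $y_i<\tau$. Given $\tau$, the expected cost of all interruptions is at most

$$4\int_0^{\log_g\tau}g^s\,ds\le\frac{4\tau}{\ln g}=2\varepsilon\tau .$$

This proves the guarantee. The first $j$ with $y_j\ge cost_A$ has $y_j\le g\cdot cost_A$. A goal is reached by interruption $j$, at total cost at most $y_j+4\sum_{i\le j}y_i\le9y_j$.

*Lower bound.* Let $A$ be the doubling strategy on a line, which finds a goal at distance $x\ge 1$ at cost at most $9x$ [3]. Let $B$ have guarantee $1/2+\varepsilon$ and slowdown $C$. Run it on the infinite line with no goal, and let $\tau(L)$ be the first time it is at distance $L$ from the start.

Cut the line to $[-L,L]$, which has weight $4L$, and put the goal at a random end. The expected cost of $B$ is at least $\mathbb E\tau(L)+L$. Hence

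$$\mathbb E\,\frac{\tau(L)-L}{L}\le4\varepsilon+\frac\beta L.\tag{10}$$

Fix a large integer $x$. Placing the goal at $x$ or $-x$ and cutting the line arbitrarily far away shows that each of these points has expected hitting time at most $9Cx+\beta\le10Cx$. Let $\sigma$ be the first time at which both have been visited. By Markov's inequality, $\sigma\le40Cx$ with probability at least $1/2$.

Let $y\in[x,\sigma]$ be the largest distance reached by time $\sigma$. The agent passes the start between first reaching that distance and time $\sigma$. So $\tau(L)\ge2y+L$ for every $L>y$. Take the least $j\ge1$ with $L=2^jx>y$. Then $L\le2y$, so $(\tau(L)-L)/L\ge1$. With probability at least $1/2$, this $j$ is at most $\log_2(80C)$.

The random variables in (10) are nonnegative. Summing (10) over $L=2^jx$ for $1\le j\le\log_2(80C)$ therefore gives

$$\tfrac12\le(4\varepsilon+\beta/x)\log_2(80C).$$

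Let $x\to\infty$. ■

### 6.2 Hidden Twins or Hidden Lengths

The full VECA framework needs neither (Twins) nor (Lengths). If either assumption is missing, a single departure from the given strategy can be arbitrarily expensive. An algorithm with bounded slowdown must then follow the strategy even where it performs badly.

**Theorem 5** *Consider either unit-length graphs without (Twins), or weighted graphs with (Twins) but without (Lengths). Allow arbitrary heuristic values. Let $B$ be a deterministic algorithm whose cost on every instance is bounded by some nondecreasing function of the cost of AC-A\*. Then $B$ pays $\Omega(weight^2)$ on an infinite family of unit-length trees.*

**Proof:** Take a path $v_{-n},\dots,v_n$ with start $v_0$ and goal $v_n$, and attach two pendant leaves to each of its vertices. Order the pairs on the path as

$$\{v_0,v_1\},\ \{v_0,v_{-1}\},\ \{v_1,v_2\},\ \{v_{-1},v_{-2}\},\ \dots$$

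Within each pair, rank the outward edge immediately before the inward one. Rank the pendant edges last. Let $h(e)$ be $2n+3$ times the rank of $e$.

All distances are below $2n+3$, so AC-A\* explores the edges in order of rank, omitting the inward ones if (Twins) holds. It pays $O(n^2)$. Any algorithm that explores edges in this order pays $\Omega(n^2)$, while the weight is $\Theta(n)$. It suffices to show that $B$ uses this order.

Suppose that $B$ first departs from it by exploring $e'$ when AC-A\* would explore $e$. We change the unseen part of the graph. Let $e$ be a unit edge to a new leaf, which is the only goal. For an arbitrarily large integer $Z$, treat $e'$ as follows.

- Without (Lengths), let $e'$ be an edge of length $Z$ to a new leaf.
- Without (Twins), let $e'$ lead into a new path of length $Z$. At each inner vertex of this path, let the first edge that $B$ tries lead onward. If $e$ was an inward edge, give its role as a twin to a pendant edge at the same vertex, choosing one different from $e'$.

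All remaining unexplored edges lead to new leaves. The observations made before the departure are unchanged. AC-A\* therefore still pays $O(n^2)$, independently of $Z$, whereas $B$ pays at least $Z$. This is a contradiction. ■

## 7 Conclusion

We have determined when the small empirical cost of VECA's guarantee can be replaced by a bound that holds on every instance. With identified twins and visible lengths, a deterministic algorithm can do this exactly for guarantees above $3/2$ weights of the graph. The optimal slowdown at $3/2+\varepsilon$ is $(4+o(1))/\varepsilon^2$ as $\varepsilon\to0$. Randomization moves the threshold to $1/2$, with slowdown exponential in $1/\varepsilon$. With hidden twins or hidden lengths and arbitrary heuristics, no deterministic algorithm combines a linear guarantee with bounded slowdown relative to AC-A\*.

These are worst-case statements, and they do not conflict with the average-case experiments of [14]. We leave open the exact value of $C^*(R)$ for fixed $R>3/2$, and the constant in the exponent of Theorem 4. For AC-A\* with consistent heuristics, our bounds place the leading constant between 1 and 4.

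## References

[1] S. Angelopoulos and M. Voss, *Online search with maximum clearance*, arXiv:2011.14144, 2020.

[2] Y. Azar, A. Broder, and M. Manasse, *On-line choice of on-line algorithms*, in Proceedings of SODA, 1993.

[3] R. Baeza-Yates, J. Culberson, and G. Rawlins, *Searching in the plane*, Information and Computation, 106 (1993).

[4] J. Baligács, C. Coester, and M. Zbysiński, *Constant-competitive online graph exploration*, arXiv:2612.00170, 2026.

[5] S. Banerjee, V. Cohen-Addad, A. Gupta, and Z. Li, *Graph searching with predictions*, in Proceedings of ITCS, 2023.

[6] A. Beck and D. J. Newman, *Yet more on the linear search problem*, Israel Journal of Mathematics, 8 (1970).

[7] R. Cosson, *Ariadne and Theseus: Exploration and rendezvous with two mobile agents in an unknown graph*, arXiv:2403.07748, 2024.

[8] R. Cosson, Y. Huang, M. Mitzenmacher, and A. Vakilian, *Collective tree exploration with predictions*, arXiv:2611.17482, 2026.

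[9] X. Deng and C. Papadimitriou, *Exploring an unknown graph*, in Proceedings of FOCS, 1990.

[10] A. DePavia, E. Tani, and A. Vakilian, *Learning-based algorithms for graph searching problems*, arXiv:2402.17736, 2024.

[11] F. Eberle, A. Lindermayr, N. Megow, L. Nölke, and J. Schlöter, *Robustification of online graph exploration methods*, in Proceedings of AAAI, 2022.

[12] S. Gal and E. J. Anderson, *Search in a maze*, Probability in the Engineering and Informational Sciences, 4 (1990).

[13] M.-Y. Kao, J. Reif, and S. Tate, *Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem*, Information and Computation, 131 (1996).

[14] Y. Smirnov, S. Koenig, and M. Veloso, *Heuristic-driven "treasure hunt" with linear performance guarantees*, Computer Science Department, Carnegie Mellon University.
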